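# Sharp limits for detecting a superposition of many weak non-sinusoidal oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ samples of a sum of $k$ independent periodic signals in stationary noise of unknown spectrum. The signals have amplitude $a$, random frequencies and phases, and a bounded number of harmonics. Each is weak, $Na^2\to0$, and their total power is bounded. For Gaussian noise we find the exact asymptotic total variation distance between the record and a Gaussian process with the same spectrum, and hence the best possible power of a test. The answer depends on the phase relations among the harmonics. When the total power is comparable to that of the noise, the oscillations become undetectable at $k\asymp N^2$ if their bispectrum is nonzero, and at $k\asymp N^{3/2}$ otherwise. The formula also holds without noise, provided the oscillations fill the spectrum. A test built for the given alternative attains the optimal power and keeps its level under non-Gaussian short-memory noise. A second test attains the optimal rate with no knowledge of the alternative. For a common wave-shape with at least four harmonics, none missing, and a moderately narrow frequency band, we also find exactly when the shape can be estimated.

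## 1. Introduction

Many recordings are sums of a large number of rhythms. A surface electromyogram adds the activity of many motor units, and a field potential adds that of many neurons. The sources are rarely sinusoidal, and each may be too weak to leave a peak in the periodogram. By the central limit theorem their sum resembles colored Gaussian noise. We ask when the record still shows that it is made of oscillations, and whether their shape can be read from it.

The standard tests look for an oscillation that stands out. Thomson's F-test [Tho82] looks for one spectral line in noise of unknown spectrum, and [WZ23] handles several lines in nonstationary noise. Liu and Wu [LW] observed that a non-sinusoidal wave-shape spreads its energy over harmonics, and proposed to add Thomson's statistics along them. They treat one oscillation, and list the presence of several among the remaining difficulties. For a sparse collection of sinusoids in white Gaussian noise, the detection boundary was found in [CEL16].

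We study the testing problem of [LW] when there are many components and none stands out. In this regime a non-sinusoidal shape can be a large advantage. Suppose that $k\gg N$ independent oscillations share a wave-shape with finitely many harmonics, all below the Nyquist frequency. Let their frequencies have a smooth density, and let their total power be comparable to that of a Gaussian noise. We prove the following.

- If harmonics $j$, $l$ and $j+l$ are all present for some $j,l$, the oscillations can be detected when $k\ll N^2$ and cannot when $k\gg N^2$.
- For every other shape, including the sinusoid, the transition occurs at $k\asymp N^{3/2}$.
- Inside both transitions the optimal power has an explicit limit. It is attained by sums of products of samples along linear patterns, such as three-term arithmetic progressions.

The gain comes from the phase relations among the harmonics. Randomizing their phases leaves all harmonic amplitudes unchanged but moves the transition back to $N^{3/2}$. The theorem also covers vanishing total power, and noise-free records whose spectrum is positive. In particular it gives the exact transition to white noise for a sum of random sinusoids, a model going back to [Ric44; Shi71].

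We now discuss earlier work. Detecting phase coupling with the bispectrum is classical [KP79; Hin82], and so is recovering a shape from it [SG92]. Moment tensors give lower bounds in multi-reference alignment [BNR20] and estimators in multi-target detection [Ben+19]. There the copies of the signal are shifted. Here they also have different frequencies, and all overlap throughout one record. High-dimensional central limit theorems in strong distances usually assume smooth or log-concave summands, as in the entropic results of [EMZ20], whereas our summands lie on a set of bounded dimension. With noise present, Stein kernel bounds such as [LNP15] can be used to show that $k\gg N^2$ suffices for Gaussianity. To our knowledge, the two sharp thresholds, their limiting profiles and the noise-free statement are new. An analogous profile is known for the transition from Wishart to Gaussian matrices [RR19].

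The proof combines Bergström's expansion [Ber51] with the contraction method for Gaussian chaos [NP05]. The expansion needs Gaussian smoothing. To dispense with noise, we show that the oscillations supply this smoothing themselves, long before their sum is Gaussian.

Section 2 gives the model and the statistics. Section 3 contains the limit theorem, Section 4 the tests, Section 5 the estimation of the shape, and Section 6 two examples. Proofs are in the appendices.

Write $e(x)=e^{2\pi ix}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\hat\psi(h)=\int_{\mathbb T}\psi(\omega)e(h\omega)d\omega$. The Euclidean norm of a matrix or tensor is $\|\cdot\|$. We write $\|A\|_\flat$ for the largest operator norm of a matrix obtained by splitting the indices of $A$ into two nonempty groups. The variation norm of a signed measure is $\|\cdot\|_1$, and $d_{TV}(P,Q)=\frac12\|P-Q\|_1$. The law $N(0,\Sigma)$ and its density are both denoted by $\gamma_\Sigma$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. A quantity is *negligible* if it is $O(N^{-t})$ for every $t$.

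## 2. Mathematical model and proposed statistics

### 2.1. Mathematical model

We observe

$$Z_n=F_n+X_n,\qquad F_n=a\sum_{i=1}^k\xi^{(i)}_n,\qquad 0\le n<N. \tag{1}$$

The $\xi^{(i)}$ are independent copies of $\xi_n=s(n\theta+\phi)$, and they are independent of $X$.

**Assumption 2.1.** *The wave-shape is $s(x)=\sum_{0<|j|\le L}c_je(jx)$ with $c_{-j}=\bar c_j$. The vector $(c_1,\dots,c_L)$ is bounded, possibly random, and not almost surely zero. The frequency $\theta$ has a $C^\infty$ density $g$ on $\mathbb T$, and $\phi$ is uniform on $\mathbb T$. These three are independent, and their laws do not depend on $N$.*

Put $c_j=0$ for all other $j$. Aliasing is allowed. If $g_d$ is the density of $d\theta$ modulo 1, then $\xi$ has spectral density $S_\xi=\sum_{j\ne0}\mathbb E|c_j|^2g_j$.

For the noise we use physical dependence [Wu05]. Let $X_n=G(\dots,\varepsilon_{n-1},\varepsilon_n)$ with i.i.d. innovations. Let $\delta_n$ be the $L^4$ norm of the change in $X_n$ when $\varepsilon_0$ is replaced by an independent copy.

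**Assumption 2.2.** *Either $X\equiv0$, or $X$ is centered, $\mathbb EX_0^4<\infty$, $\delta_n=O(n^{-t})$ for every $t$, and its spectral density $S_X$ is positive.*

**Assumption 2.3.** *As $N\to\infty$, we have $k\to\infty$, $Na^2\to0$ and $ka^2\to\tau\in[0,\infty)$. The limiting spectrum $B=S_X+\tau S_\xi$ is positive on $\mathbb T$.*

Let $P_N$ be the law of the record, $\Sigma$ its covariance matrix, and $Q_N=\gamma_\Sigma$. Then $Q_N$ is the law of a stationary Gaussian noise with the smooth spectrum $S_X+ka^2S_\xi$. Since the noise spectrum is unknown, a test of $H_0:F\equiv0$ must keep its level under $Q_N$.

### 2.2. Harmonic polyspectra

For $r\in\{3,4\}$, let $\mathcal M_r$ be the set of vectors of $r$ nonzero integers with sum 0 and greatest common divisor 1. For $\mathbf m\in\mathcal M_r$, let $V_{\mathbf m}>0$ be the density at 0 of $\sum_im_iU_i$, where the $U_i$ are independent and uniform on $[0,1]$.

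A *weight of order $r$* is a family $\psi=(\psi_{\mathbf m})_{\mathbf m\in\mathcal M_r}$ of smooth functions on $\mathbb T$, finitely many of them nonzero. We require that $\psi_{\mathbf m}$ is unchanged by permuting $\mathbf m$, and that $\psi_{-\mathbf m}(\omega)=\psi_{\mathbf m}(-\omega)=\overline{\psi_{\mathbf m}(\omega)}$. For an even function $S$, define

$$[\psi,\psi']=\sum_{\mathbf m:\,m_1>0}V_{\mathbf m}\int_{\mathbb T}\psi_{\mathbf m}\overline{\psi'_{\mathbf m}},\qquad (S\cdot\psi)_{\mathbf m}(\omega)=\psi_{\mathbf m}(\omega)\prod_{i=1}^rS(m_i\omega).$$

The oscillations determine the weight

$$\beta_{\mathbf m}=\sum_{d\ne0}\mathbb E[c_{dm_1}\cdots c_{dm_r}]\,g_d .$$

Averaging over $\phi$ retains the $r$-tuples of harmonics with sum 0. Each is uniquely $d\mathbf m$ with $m_1>0$, so

$$\mathbb E[\xi_{n_1}\cdots\xi_{n_r}]=\sum_{\mathbf m:\,m_1>0}\hat\beta_{\mathbf m}(\mathbf m\cdot\mathbf n). \tag{2}$$

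For $r=3$ we call $\beta$ the *bispectrum*. The *critical order* is $r=3$ if the bispectrum is not identically zero, and $r=4$ otherwise. At the critical order, put

$$\kappa=ka^rN^{(r-1)/2},\qquad J=\frac{[\beta,B^{-1}\cdot\beta]}{r!},\qquad \Lambda=\kappa\sqrt J. \tag{3}$$

We always have $J>0$. For $r=4$ this follows from $\int\beta_{(1,1,-1,-1)}=\sum_d\mathbb E|c_d|^4>0$.

### 2.3. Proposed statistics

For $\mathbf m\in\mathcal M_r$ and $h\in\mathbb Z$, define

$$T_{\mathbf m,h}=N^{-(r-1)/2}\sum_{\mathbf m\cdot\mathbf n=h}Z_{n_1}\cdots Z_{n_r},$$

where the sum is restricted to times that are pairwise more than $\sqrt N$ apart. This restriction removes the short-range cumulants of a non-Gaussian noise. For example, $T_{(1,1,-2),0}$ is a sum over long three-term arithmetic progressions.

Let $\hat B(\omega)=\sum_{|h|\le\log N}e(h\omega)N^{-1}\sum_nZ_nZ_{n+|h|}$. For a nonzero weight $\psi$, put

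$$T[\psi]=\sum_{\mathbf m:\,m_1>0}\sum_h\hat\psi_{\mathbf m}(h)T_{\mathbf m,h},\qquad U[\psi]=\frac{T[\psi]}{\sqrt{r!\,[\psi,\hat B\cdot\psi]}}.$$

By symmetrization, each $T_{\mathbf m,h}$ is itself of the form $T[\psi]$.

When nothing is known about the alternative, fix an enumeration $T_1,T_2,\dots$ of all the $T_{\mathbf m,h}$ of both orders. With $r_\nu$ the order of $T_\nu$, define

$$\Omega=\sum_{\nu\le N}2^{-\nu}\frac{T_\nu^2}{r_\nu!\,\|\hat B\|_\infty^{r_\nu}}.$$

## 3. Central limit theorem in total variation

Our main result identifies the distance between the record and Gaussian noise.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, with $X$ Gaussian or identically zero. Then*

$$d_{TV}(P_N,Q_N)=2\Phi(\Lambda/2)-1+o(1). \tag{4}$$

*If $\Lambda$ is bounded, then under $Q_N$,*

$$\frac{dP_N}{dQ_N}=\exp\Big(\Lambda\,U[B^{-1}\cdot\beta]-\frac{\Lambda^2}2\Big)+o_P(1),\qquad U[B^{-1}\cdot\beta]\to_dN(0,1). \tag{5}$$

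Here $dP_N/dQ_N$ is the density of the absolutely continuous part. Since $\kappa^2=k^2(Na^2)^r/N$, the detection boundary for the energy of one component is

$$Na^2\asymp(N/k^2)^{1/r}.$$

When $\tau>0$, this is $k\asymp N^2$ for $r=3$ and $k\asymp N^{3/2}$ for $r=4$. In the setting of [LW], the critical order can be read from the set of active harmonics.

**Proposition 3.2.** *Suppose $s$ is deterministic and $g$ is supported in $(0,1/(2L))$. Then $r=3$ if and only if $c_jc_lc_{j+l}\ne0$ for some $j,l\ge1$, possibly equal.*

Thus a shape with only odd harmonics has the same exponent as a sinusoid. So does any model in which the harmonics of each component receive independent uniform phases, since then $\mathbb E[c_jc_l\bar c_{j+l}]=0$.

With noise present, the bounded case of Theorem 3.1 comes from a statement that uses no periodicity.

**Theorem 3.3.** *Fix $K>0$ and $r\in\{3,4\}$. In (1), let $\xi$ be any centered random vector with $|\xi|^2\le KN$ and $\operatorname{Cov}\xi\preceq KI$. If $r=4$, assume $\mathbb E\xi^{\otimes3}=0$. Let $X\sim\gamma_{\Sigma_0}$ with $K^{-1}I\preceq\Sigma_0\preceq KI$. Suppose that $k\to\infty$, $Na^2\to0$, and that $ka^2$ and $\kappa=ka^rN^{(r-1)/2}$ are bounded. Then (4) holds with*

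$$\Lambda^2=\frac{k^2a^{2r}}{r!}\,\mathbb E(\xi^\top\Sigma^{-1}\xi')^r=O(\kappa^2),$$

*where $\xi'$ is an independent copy of $\xi$.*

This allows nonstationary Gaussian noise. It also allows $\xi_n=\sum_{0<|j|\le L}c_{j,n}e(j(n\theta+\phi))$ with any bounded array $c_{j,n}=\bar c_{-j,n}$ independent of $(\theta,\phi)$, since Parseval's identity bounds the covariance. Hence no such modulation of amplitude, frequency or shape makes the oscillations detectable when $ka^3N\to0$.

The noise-free case rests on the following property.

**Proposition 3.4.** *Let Assumption 2.1 hold and suppose $\min S_\xi>0$. There is $b>0$ such that, for every $t>0$ and all $k\ge N^{5/4}$, some probability measure $\pi$ on $\mathbb R^N$ satisfies*

$$\Big\|\mathcal L\Big(k^{-1/2}\sum_{i\le k}\xi^{(i)}\Big)-\gamma_{bI}*\pi\Big\|_1\le C_tk^{-t}.$$

So, up to a very small error, the sum contains an independent white noise that carries a fixed fraction of its power. This holds even for $N^{5/4}\le k\ll N^{3/2}$, where its distance from the matching Gaussian law tends to one.

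## 4. Tests under the null and alternative hypotheses

The statistics of Section 2.3 do not need Gaussian noise.

**Theorem 4.1.** *Let $\psi$ be a fixed nonzero weight.*

*(a) If $Z=X$ is any nonzero noise satisfying Assumption 2.2, then $U[\psi]\to_dN(0,1)$ and $\limsup\mathbb P(\Omega\ge1/\alpha)\le\alpha$. The same holds for $Z\sim Q_N$ under Assumptions 2.1–2.3.*

*(b) Under Assumptions 2.1–2.3, $\hat B\to B$ uniformly in probability. If $\psi$ has the critical order, then*

$$T[\psi]=\kappa\big([\psi,\beta]+o(1)\big)+O_P(1).$$

*In particular, $\Omega\to\infty$ in probability whenever $\kappa\to\infty$.*

**Corollary 4.2.** *Under the assumptions of Theorem 3.1, every test of asymptotic level $\alpha$ under $Q_N$ has power at most $\Phi(\Lambda-z_\alpha)+o(1)$. The test that rejects when $U[B^{-1}\cdot\beta]>z_\alpha$ attains this bound.*

The efficient weight $B^{-1}\cdot\beta$ depends on the alternative. The test based on $\Omega$ is conservative, but it uses none of $s,L,g,k,a,S_X$. Under the assumptions of Theorem 3.1, it is consistent whenever any test is.

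## 5. Estimating the wave-shape

The cubic statistics can recover a common shape without locating any component.

**Theorem 5.1.** *Let Assumptions 2.1–2.3 hold. Suppose $s$ is deterministic, $\|s\|_{L^2}=1$, $L\ge4$, and $c_1,\dots,c_L$ are all nonzero. Suppose $g$ is supported in $[f_a,f_b]\subset(0,1/(2L))$, where $2f_b<3f_a$.*

*If $ka^3N\to\infty$, an estimator $\hat s$ depending only on $Z,L,f_a,f_b$ satisfies*

$$\min_x\|\hat s(\cdot+x)-s\|_{L^2}\to0\quad\text{in probability.}$$

*If $X$ is Gaussian and $ka^3N\not\to\infty$, no estimator has this property at both $s$ and $-s$.*

For $\tau>0$, the condition is $k=o(N^2)$. The shape can therefore be learned from a record that contains far more oscillations than samples.

## 6. Two examples

Take $X\equiv0$, $\theta$ uniform on $\mathbb T$, $a=k^{-1/2}$ and $k/N\to\infty$. In both examples $Q_N$ is standard white noise.

For $s(x)=\sqrt2\cos2\pi x$, three vectors $\mathbf m$ contribute, each with $\beta_{\mathbf m}=1/2$ and $V_{\mathbf m}=2/3$. Hence $J=1/48$ and

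$$d_{TV}(P_N,Q_N)=2\Phi\Big(\frac{N^{3/2}}{8\sqrt3\,k}\Big)-1+o(1).$$

For $s(x)=\cos2\pi x+\cos4\pi x$, three vectors contribute, each with $\beta_{\mathbf m}=1/4$ and $V_{\mathbf m}=1/2$. Hence $J=1/64$ and

$$d_{TV}(P_N,Q_N)=2\Phi\Big(\frac N{16\sqrt k}\Big)-1+o(1).$$

## Appendix A. Technical lemmas

Call a tensor *separated* if it vanishes whenever two indices differ by at most $\sqrt N$. For a weight $\psi$, define the real symmetric tensor

$$A[\psi]_{\mathbf n}=N^{-(r-1)/2}\sum_{\mathbf m:\,m_1>0}\hat\psi_{\mathbf m}(\mathbf m\cdot\mathbf n).$$

Let $A^\circ[\psi]$ be its separated part. Then $T[\psi]=\langle A^\circ[\psi],Z^{\otimes r}\rangle$, and (2) gives

$$ka^r\,\mathbb E\xi^{\otimes r}=\kappa A[\beta]. \tag{6}$$

**Lemma A.1.** *Let $\psi,\psi'$ be weights of order $r$. Let $\Sigma_S$ be the $N\times N$ Toeplitz matrix of a smooth even function $S$. Then:*

1. *$\langle A[\psi],A[\psi']\rangle\to[\psi,\psi']$ and $\|A[\psi]-A^\circ[\psi]\|\to0$.*
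2. *$\|\Sigma_S^{\otimes r}A[\psi]-A[S\cdot\psi]\|\to0$.*
3. *$\|A[\psi]\|_\flat$ and $\|A^\circ[\psi]\|_\flat$ are $O(N^{-1/2})$.*

*Proof.* The tensor $A[\psi]$ is an absolutely summable combination of the tensors $N^{-(r-1)/2}1\{\mathbf m\cdot\mathbf n=h\}$. Each has norm at most 1, because any $r-1$ indices determine the last. By dominated convergence we may treat them one at a time.

Since the entries of $\mathbf m$ are coprime, the solutions of $\mathbf m\cdot\mathbf n=h$ form a translate of a lattice of covolume $|\mathbf m|$ in a hyperplane. So $(V_{\mathbf m}+o(1))N^{r-1}$ of them lie in the cube. Two non-parallel equations have $O(N^{r-2})$ common solutions, and no equation $n_i-n_j=u$ is parallel to $\mathbf m$. With Parseval's identity, this proves the first claim.

Shifting the $i$th index by a fixed $u$ changes $h$ by $m_iu$, except on $O(N^{r-2})$ boundary entries. Summing against the Fourier coefficients of $S$ proves the second claim.

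Split the indices into groups of sizes $i$ and $r-i$. The resulting indicator matrix has row sums at most $N^{r-i-1}$ and column sums at most $N^{i-1}$. Schur's test bounds its operator norm by $N^{(r-2)/2}$, also after entries are deleted. This proves the third claim. □

Define the Hermite polynomials by $\sum_pH_p(x;v)t^p/p!=e^{tx-vt^2/2}$. Write $:\!x^{\otimes q}\!:$ for Wick powers.

**Lemma A.2.** *Let $A$ be a symmetric tensor of order $r$ with $\|A\|=O(1)$ and $\|A\|_\flat\to0$. Let the eigenvalues of $\Sigma$ be bounded away from $0$ and $\infty$. Put*

$$\mathcal D=\frac{\langle A,(-\nabla)^{\otimes r}\rangle}{r!},\qquad W_p=\frac{\mathcal D^p\gamma_\Sigma}{\gamma_\Sigma},\qquad v=\frac{\langle A,(\Sigma^{-1})^{\otimes r}A\rangle}{r!}.$$

*Under $\gamma_\Sigma$, for each fixed $p$, we have $W_p-H_p(W_1;v)\to0$ in $L^2$ and $\mathbb EW_p^2=p!\,v^p+o(1)$. Each moment of $W_1$ differs from that of $N(0,v)$ by $o(1)$.*

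*Proof.* A linear change of variables reduces to $\Sigma=I$. Then $W_p=\langle A^{\otimes p},:\!x^{\otimes rp}\!:\rangle/(r!)^p$.

Wick's formula writes $W_1W_p$ as a sum over the ways of pairing some indices of the first copy of $A$ with indices of the other $p$ copies. The empty pairing gives $W_{p+1}$. The $p\,r!$ pairings that exhaust one other copy give $pvW_{p-1}$.

Every remaining pairing joins the first copy to some other copy along $i$ indices, with $1\le i<r$. This contraction has norm at most $\|A\|_\flat\|A\|=o(1)$. Including each further copy multiplies the norm by at most $\|A\|$. Hence

$$W_1W_p=W_{p+1}+pvW_{p-1}+o(1)$$

in $L^2$, and by hypercontractivity in every $L^q$ with $q<\infty$.

This is the recursion of the Hermite polynomials, so the first claim follows by induction. Since $\mathbb EW_p=0$ for $p\ge1$, we get $\mathbb EH_p(W_1;v)\to0$. This identifies the moments of $W_1$, and then $\mathbb EW_p^2$. □

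From now on, put $\eta=a\xi$ and $\Gamma=\operatorname{Cov}\eta$. Choose $\rho=O(Na^2)$ with $|\eta|^2\le\rho$. Then $\|\Gamma\|_{op}=O(a^2)$ and $\|\Gamma\|=O(a^2\sqrt N)$. For a tensor $Y$ of order $q\ge1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\langle Y,\eta^{\otimes q}\rangle^2\le\rho^{q-1}\|\Gamma\|_{op}\|Y\|^2. \tag{7}$$

For $q\ge2$ and an independent copy $\eta'$,

$$\|\mathbb E\eta^{\otimes q}\|^2=\mathbb E\langle\eta,\eta'\rangle^q\le\rho^{q-2}\|\Gamma\|^2. \tag{8}$$

## Appendix B. Proofs for Section 3

*Proof of Theorem 3.3.* Put $A=k\,\mathbb E\eta^{\otimes r}$. By (8), $\|A\|=O(\kappa)$. By (7) and Cauchy–Schwarz,

$$\|A\|_\flat\le k\rho^{(r-2)/2}\|\Gamma\|_{op}=O(\kappa N^{-1/2}).$$

So Lemma A.2 applies, and at covariance $\Sigma$ its $v$ is the $\Lambda^2$ of the theorem. Let $\mu$ be the law of $\eta$, and put $\Delta=\mu-\gamma_\Gamma$.

*Step 1: one component.* We claim that for every fixed $b>0$,

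$$\|k\Delta*\gamma_{bI}-\mathcal D\gamma_{bI}\|_1\to0. \tag{9}$$

Expand the densities of $\mu*\gamma_{bI}$ and $\gamma_\Gamma*\gamma_{bI}$ with respect to $\gamma_{bI}$ in Hermite polynomials. The term of degree $q$ is linear in the $q$th moment tensor $M_q$ of $\mu$ or $\gamma_\Gamma$, and its squared $L^2$ norm is $\|M_q\|^2/(q!\,b^q)$.

The terms of degree below $r$ cancel. The term of degree $r$ from $\mu$, multiplied by $k$, is $\mathcal D\gamma_{bI}/\gamma_{bI}$. By (8), the higher terms from $\mu$, multiplied by $k$, have total squared norm

$$O(k^2\rho^{r-1}\|\Gamma\|^2)=O(\kappa^2Na^2)=o(1).$$

The terms of degree at least 3 from $\gamma_\Gamma$, multiplied by $k$, have total squared norm

$$k^2\Big(\det(I-\Gamma^2/b^2)^{-1/2}-1-\frac{\|\Gamma\|^2}{2b^2}\Big)=O(k^2\|\Gamma\|^4)=O\big((ka^2)^2(Na^2)^2\big)=o(1).$$

The $L^1$ norm is at most the $L^2$ norm, so (9) follows.

For fixed $p$, split $\gamma_{bI}$ into $p$ equal convolution factors and apply (9) to each. Since $\|\mathcal D\gamma_{bI/p}\|_1$ is bounded,

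$$\|k^p\Delta^{*p}*\gamma_{bI}-\mathcal D^p\gamma_{bI}\|_1\to0. \tag{10}$$

Lemma A.2 at covariance $bI$ now gives

$$\limsup_N\binom kp\|\Delta^{*p}*\gamma_{bI}\|_1\le\frac{C_b^{\,p}}{\sqrt{p!}}, \tag{11}$$

where $C_b$ does not depend on $p$.

*Step 2: Bergström's identity.* For every $M<k$,

$$\mu^{*k}=\sum_{p=0}^M\binom kp\Delta^{*p}*\gamma_{(k-p)\Gamma}+\Delta^{*(M+1)}*\sum_{j=0}^{k-M-1}\binom{j+M}M\gamma_{j\Gamma}*\mu^{*(k-M-1-j)}. \tag{12}$$

This follows by repeatedly substituting $\mu^{*n}=\gamma_{n\Gamma}+\Delta*\sum_{j<n}\gamma_{j\Gamma}*\mu^{*(n-1-j)}$. The coefficients of the last sum in (12) add up to $\binom k{M+1}$.

Convolve (12) with $\gamma_{\Sigma_0}$, and choose a small fixed $b$. Each probability measure

$$\gamma_{\Sigma_0}*\gamma_{j\Gamma}*\mu^{*(k-M-1-j)} \tag{13}$$

has $\gamma_{bI}$ as a convolution factor. By (11), the remainder has norm at most $C_b^{M+1}/\sqrt{(M+1)!}+o(1)$.

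For the main terms, write $\gamma_{\Sigma-p\Gamma}=\gamma_{bI}*\gamma_{\Sigma-p\Gamma-bI}$. By Pinsker's inequality, the last factor is within $O(\|\Gamma\|)=o(1)$ of $\gamma_{\Sigma-bI}$. By (10), the $p$th term is therefore within $o(1)$ of $\mathcal D^p\gamma_\Sigma/p!$. We conclude that

$$\lim_{M\to\infty}\limsup_N\Big\|P_N-\sum_{p\le M}\frac{W_p}{p!}\,Q_N\Big\|_1=0.$$

*Step 3: summation.* The variable $W_1$ is tight, and the generating series of the Hermite polynomials converges locally uniformly. Lemma A.2 thus gives

$$\frac{dP_N}{dQ_N}=e^{W_1-v/2}+o_P(1), \tag{14}$$

with $W_1$ asymptotically $N(0,v)$. Finally, $d_{TV}(P_N,Q_N)=\mathbb E_{Q_N}(1-dP_N/dQ_N)_+$. The integrand is bounded, so this equals $2\Phi(\sqrt v/2)-1+o(1)$. □

*Proof of Proposition 3.4.* We may assume that $k$ is large.

*Step 1: very small shifts are harmless.* Let $S=k^{-1/2}\sum_{i\le k/2}\xi^{(i)}$ be the contribution of the first half of the components. We integrate by parts in their phases, in the manner of Malliavin calculus (see [BC16]).

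Let $\partial_i$ denote differentiation in $\phi_i$, and put $\mathcal G=\sum_i\partial_iS\,(\partial_iS)^\top$. The matrix $\mathbb E\mathcal G$ is Toeplitz with symbol at least $S_\xi$. Each summand has norm $O(N/k)=O(k^{-1/5})$.

The matrix Chernoff inequality [Tro12] concerns a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose mean is at least $\lambda I$. It bounds the probability of an eigenvalue below $\lambda/2$ by $Ne^{-\lambda/(8R)}$. With $\lambda=\min S_\xi$, we get

$$\mathbb P(\lambda_{\min}(\mathcal G)<\lambda/2)\le Ne^{-ck^{1/5}}.$$

Let $\chi\in[0,1]$ be a Lipschitz function of $\lambda_{\min}(\mathcal G)$, equal to 0 below $\lambda/4$ and to 1 above $\lambda/2$. For $h\in\mathbb R^N$, put $u_i=\chi\,(\partial_iS)^\top\mathcal G^{-1}h$. Then $\sum_iu_i\partial_iS=\chi h$ and $|\partial_iu_i|\le C|h|$. For smooth $f$ with $|f|\le1$, integration by parts on the torus gives

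$$\big|\mathbb E[\chi\,h\cdot\nabla f(S+xh)]\big|=\Big|\mathbb E\Big[f(S+xh)\sum_i\partial_iu_i\Big]\Big|\le Ck|h|.$$

Integrating over $x\in[0,1]$ yields

$$\|\mathcal L(S+h)-\mathcal L(S)\|_1\le Ck|h|+2Ne^{-ck^{1/5}}. \tag{15}$$

The two halves are independent. So we may alter the second half by any error of size $O(k^{-t-1})$ that depends only on that half.

*Step 2: reduction to fixed dimension.* Divide $\mathbb T$ into $R=\lceil k^{9/10}\rceil$ equal cells. Fix $\epsilon>0$ with $4\epsilon\sum_{j\ne0}\mathbb E|c_j|^2\le\lambda$. Call a cell good if $g\ge\epsilon$ on it, and let $E$ be the union of the good cells.

Write $g=\epsilon1_E+(g-\epsilon1_E)$. Accordingly, each component is assigned to each good cell with probability $\epsilon/R$, and its frequency is then uniform in that cell. Except with probability $Re^{-ck^{1/10}}$, every good cell receives at least $n_0=\lfloor\epsilon k/(4R)\rfloor$ components from the second half. Condition on such an assignment, and select the first $n_0$ in each cell.

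In cell $l$, write $\theta=(l+u)/R$ with $u$ uniform on $[0,1]$. For the selected components, replace $e(jnu/R)$ by its Taylor polynomial of degree $d_0$. Since $N/R\le k^{-1/10}$, the total error is $O(k^{1-d_0/10})$. By (15), this is permitted when $d_0=d_0(t)$ is large.

After this replacement, the contribution of cell $l$ is a deterministic linear image of $Y_l=n_0^{-1/2}\sum_{i\le n_0}w_i$. Here the $w_i$ are independent copies of

$$w=\big(c_je(j\phi)u^d\big),\qquad 0\le d\le d_0,\quad j\ge1,\quad\mathbb E|c_j|^2>0.$$

As a real vector, $w$ is bounded and centered, and its law does not depend on $N$, $k$ or $l$. Its covariance $\Xi$ is nonsingular, by orthogonality of the $e(j\phi)$ and linear independence of the $u^d$.

For the same reason, $\partial_\phi w$ has nonsingular covariance. So with positive probability, $\dim w$ independent copies of $\partial_\phi w$ are linearly independent. On that event, the sum of the corresponding copies of $w$ is a local diffeomorphism of their phases. A convolution power of $\mathcal L(w)$ therefore has a nonzero absolutely continuous part.

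*Step 3: extracting the Gaussian factor.* For a bounded centered vector with nonsingular covariance and this last property, the Edgeworth expansion holds in total variation to every order [BR76, Theorem 19.5]. Since $n_0\asymp k^{1/10}$, there is a polynomial $q$ of fixed degree with

$$\|\mathcal L(Y_l)-q(-\nabla)\gamma_\Xi\|_1=O(k^{-t-1}).$$

Its constant term is 1, and its other coefficients are $O(n_0^{-1/2})$. Now factor

$$q(-\nabla)\gamma_\Xi=\gamma_{\Xi/2}*q(-\nabla)\gamma_{\Xi/2}.$$

The second factor has total mass 1, and its density is positive on a ball of radius $n_0^c$ for some $c>0$. By the Gaussian tail bound, it is within $O(k^{-t-1})$ of a probability measure. There are at most $R\le k$ cells. At a total cost of $O(k^{-t})$, we may therefore write every $Y_l$ as an $N(0,\Xi/2)$ vector plus an independent vector.

The images of these Gaussian vectors add up to a Gaussian vector in $\mathbb R^N$. Up to the Taylor error, its covariance is half that of the selected components. The latter is Toeplitz with symbol

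$$\frac{n_0R}k\sum_{j\ne0}\mathbb E|c_j|^2\,(1_E)_j,$$

where $(1_E)_j$ is the density of the image of $1_E\,d\theta$ under multiplication by $j$.

For large $k$, we have $g\le\|g\|_\infty1_E+2\epsilon$. So the last sum is at least $\lambda/(2\|g\|_\infty)$, while $n_0R/k\to\epsilon/4$. The Gaussian vector thus has covariance at least $bI$, where $b=\epsilon\lambda/(32\|g\|_\infty)$ does not depend on $t$. Averaging over the assignments completes the proof. □

*Proof of Theorem 3.1.* By passing to subsequences, we may assume that $\kappa$ is bounded or tends to infinity. We use Theorem 4.1, whose proof in Appendix C is independent of this appendix.

If $\kappa\to\infty$, then $T[\beta]$ is tight under $Q_N$ and diverges under $P_N$. Hence $d_{TV}(P_N,Q_N)\to1$, which is (4).

Let $\kappa$ be bounded. If $X\not\equiv0$, the proof of Theorem 3.3 gives (14).

If $X\equiv0$, then $\tau>0$, $\min S_\xi>0$ and $k\ge cN^{3/2}$. In that proof, the lower bound on $\Sigma_0$ served only to bound $\Sigma$ from below and to factor (13). The first property now follows from $B>0$. For the second, there are two cases.

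- If $j\ge k/3$, then $\gamma_{j\Gamma}$ has a factor $\gamma_{bI}$.
- Otherwise (13) contains $\mu^{*\lfloor k/3\rfloor}$. Proposition 3.4 then gives such a factor up to an error $O(k^{-M-2})$, with $b$ independent of $M$.

These errors add $O(2^{M+1}\binom k{M+1}k^{-M-2})=o(1)$ to the remainder. So (14) holds without noise as well.

It remains to identify $v$ and $W_1$. We have $\|\Sigma-\Sigma_B\|_{op}\to0$, and $\Sigma^{-1}$ is bounded. Lemma A.1 therefore gives

$$\|(\Sigma^{-1})^{\otimes r}A[\beta]-A^\circ[B^{-1}\cdot\beta]\|\to0.$$

With (6), this shows that $v=\kappa^2J+o(1)$, which proves (4). It also shows that, under $Q_N$,

$$W_1=\frac\kappa{r!}\big\langle A^\circ[B^{-1}\cdot\beta],\,:\!Z^{\otimes r}\!:\big\rangle+o_P(1).$$

Covariances at lags beyond $\sqrt N$ are negligible, so the Wick ordering can be dropped. The denominator of $U[B^{-1}\cdot\beta]$ tends to $r!\sqrt J$. Hence $W_1=\Lambda U[B^{-1}\cdot\beta]+o_P(1)$, and (5) follows from (14) and Theorem 4.1(a). □

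*Proof of Proposition 3.2.* Up to order and sign, three nonzero integers with sum 0 are $(j,l,-j-l)$ with $j,l\ge1$. If no such triple is active, the bispectrum vanishes.

Otherwise, choose $\mathbf m$ proportional to an active triple. Let $d$ be the largest integer with $c_{dm_1}c_{dm_2}c_{dm_3}\ne0$. It is positive, by conjugate symmetry. All densities occurring in $\beta_{\mathbf m}$ are supported in $(-1/2,1/2)$, and the support of $g_d$ extends strictly further to the right than the others. Hence $\beta_{\mathbf m}\not\equiv0$. □

## Appendix C. Proofs for Sections 4 and 5

Let $\mathcal P_j=\mathbb E[\,\cdot\mid\varepsilon_{\le j}]-\mathbb E[\,\cdot\mid\varepsilon_{\le j-1}]$. For a centered stationary process $Y$, put $\mathcal N(Y)=\sum_{u\ge0}\|\mathcal P_0Y_u\|_{L^2}$. We say that $Y$ has *memory $m$* if $Y_n$ is a function of $\varepsilon_{n-m},\dots,\varepsilon_n$.

Let $X^{[m]}_n=\mathbb E[X_n\mid\varepsilon_{n-m},\dots,\varepsilon_n]$. We use the standard bounds (see [Wu11])

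$$\|X_n-X_n^{[m]}\|_{L^2}\le\sum_{u>m}\delta_u,\qquad\|\mathcal P_0X_u^{[m]}\|_{L^2}\le\delta_u,\qquad\operatorname{Var}\sum_{n<N}X_nX_{n+h}\le CN. \tag{16}$$

Put $X'=X^{[\lfloor\sqrt N/2\rfloor]}$. With probability tending to one, replacing $X$ by $X'$ changes all the $T_{\mathbf m,h}$ by a uniformly negligible amount.

**Lemma C.1.** *Let $A$ be a separated tensor of order $q$. Let $Y^1,\dots,Y^q$ be centered stationary processes with memory at most $\sqrt N/2$. Then*

$$\|\langle A,Y^1\otimes\cdots\otimes Y^q\rangle\|_{L^2}\le q!\,\|A\|\prod_i\mathcal N(Y^i).$$

*Proof.* Restrict to one ordering of the indices, say the increasing one. Expand $Y^i_n=\sum_u\mathcal P_{n-u}Y^i_n$, and fix $u_1,\dots,u_q$.

The products $\prod_i\mathcal P_{n_i-u_i}Y^i_{n_i}$ are orthogonal for distinct separated tuples. Indeed, if the largest indices differ, integrating out the latest innovation gives zero. If they agree, the last factor is independent of the others, and we continue by induction.

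Within one product the factors are independent. So the sum has norm at most $\|A\|\prod_i\|\mathcal P_0Y^i_{u_i}\|_{L^2}$. Now sum over the $u_i$ and the orderings. □

**Lemma C.2.** *Let Assumptions 2.1 and 2.3 hold, and let $r$ be the critical order. For a separated tensor $Y$ of order $q\le r$,*

$$\mathbb E\Big(\langle Y,F^{\otimes q}\rangle-1_{q=r}\,\kappa\langle Y,A[\beta]\rangle\Big)^2\le C\|Y\|^2.$$

*For every matrix $Y$, separated or not, $\operatorname{Var}\langle Y,F^{\otimes2}\rangle\le C\|Y\|^2$.*

*Proof.* Expand $F^{\otimes q}=(\sum_i\eta_i)^{\otimes q}$. Group the $q$ positions into blocks according to the component that occupies them. In each block of size $p$, split $\eta_i^{\otimes p}$ into its mean and its centered part.

Consider a term with $u$ centered blocks. Summing over the components in the other blocks contracts $Y$ with their means, each multiplied by at most $k$. Call the result $Y'$. The remaining summands are orthogonal unless they involve the same $u$ components. By (7), the second moment of the term is at most

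$$u!\,\|Y'\|^2\prod_{\text{centered blocks}}k\rho^{p-1}\|\Gamma\|_{op}\le C\|Y'\|^2.$$

If every block is centered, then $Y'=Y$. The mean of a block of size 1 is zero. These two observations already prove the variance bound for matrices.

The mean of a block of size 3 is zero when $r=4$. A separated tensor meets $k\Gamma$ only at lags beyond $\sqrt N$, so a mean of size 2 makes $\|Y'\|/\|Y\|$ negligible. The only term left is the mean of a single block of size $r$, which is given by (6). □

*Proof of Theorem 4.1.* We begin with $\hat B$. Each sample autocovariance is a quadratic form whose matrix has norm at most $N^{-1/2}$. Its variance is $O(1/N)$, by (16) for the noise, by Lemma C.2 for $F$, and by boundedness of the two spectra for the cross term. The same bound holds under $Q_N$. The autocovariances are summable, so $\hat B$ converges uniformly in probability to the limiting spectrum in every case.

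*(a)* Put $A=A^\circ[\psi]$. Under $Q_N$, the statistic $T[\psi]$ differs negligibly from $\langle A,:\!Z^{\otimes r}\!:\rangle$. Apply Lemma A.2 to the tensor $\Sigma^{\otimes r}A$. With Lemma A.1, this shows that

$$T[\psi]\to_dN(0,r!\,[\psi,B\cdot\psi]),$$

with convergence of moments. The same argument applies to any stationary Gaussian process with a smooth positive spectrum.

Next let $X$ be bounded and have fixed memory. We compare moments with the Gaussian case, in the spirit of [dJ90]. Expand $\mathbb E\langle A,X^{\otimes r}\rangle^q$ in cumulants, indexed by partitions of the $qr$ positions. The cumulants are bounded, and vanish unless their time indices lie within a fixed distance. Since $A$ is separated, each contributing block meets at least two copies of $A$, and meets each at most once.

Fix the finitely many offsets within the blocks, so that each block becomes one summation variable. When every variable occurs in at least two arrays, repeated use of Cauchy–Schwarz bounds the sum by the product of the Euclidean norms of the arrays.

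Suppose some block has size at least 3. Apply this bound with the variable of that block fixed, and then sum over it. Two of the resulting slice norms are summed by Cauchy–Schwarz, and a third is at most $\|A\|_\flat$. The contribution is therefore $O(\|A\|_\flat)=o(1)$. Only pair partitions remain, and they give the Gaussian moment. This proves the limit $N(0,r!\,[\psi,S_X\cdot\psi])$.

For general $X$, let $X''$ be a centered bounded truncation of $X^{[m]}$, with $m$ fixed. By (16),

$$\mathcal N(X'-X'')\le(m+1)\|X'_0-X''_0\|_{L^2}+\sum_{u>m}\delta_u.$$

We can make the limit superior of this arbitrarily small, by choosing first $m$ and then the truncation level. The spectrum of $X''$ is then uniformly close to $S_X$. Lemma C.1, applied to one factor at a time, transfers the normal limit to $X'$, and hence to $X$. Consistency of $\hat B$ gives $U[\psi]\to_dN(0,1)$.

The tensor of each $T_\nu$ has norm at most 1. So the $\nu$th term of $\Omega$ has a limit law with mean at most $2^{-\nu}$. The second moments of the $T_\nu$ are bounded uniformly in $\nu$ and $N$, by Lemma C.1 for $X'$ and by the Wick representation under $Q_N$. Hence $\Omega$ is tight, and each of its limit laws has mean at most 1. Markov's inequality gives the stated level.

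*(b)* Replace $X$ by $X'$ and expand

$$\langle A,(F+X')^{\otimes r}\rangle=\sum_{q=0}^r\binom rq\big\langle A,F^{\otimes q}\otimes X'^{\otimes(r-q)}\big\rangle.$$

For $q<r$, condition on $F$ and apply Lemma C.1. Then apply Lemma C.2 to each slice of $A$. This bounds the second moment of the term by $C\|A\|^2$.

For $q=r$, Lemmas C.2 and A.1 give $\kappa([\psi,\beta]+o(1))+O_P(1)$. In particular,

$$T_{\mathbf m,h}=\kappa\big(V_{\mathbf m}\hat\beta_{\mathbf m}(h)+o(1)\big)+O_P(1). \tag{17}$$

At the critical order some $\hat\beta_{\mathbf m}(h)$ is nonzero. So one fixed term of $\Omega$ diverges when $\kappa\to\infty$. □

*Proof of Corollary 4.2.* For bounded $\Lambda$, the upper bound follows from (5) and the Neyman–Pearson lemma. Le Cam's third lemma gives $U[B^{-1}\cdot\beta]-\Lambda\to_dN(0,1)$ under $P_N$, so the bound is attained. For $\Lambda\to\infty$, use Theorem 4.1(b). □

*Proof of Theorem 5.1.* Here $r=3$ and $\kappa=ka^3N$. Since $2f_b<3f_a$, for $d=1,2$ the interval $d[f_a,f_b]$ is disjoint from every other $d'[f_a,f_b]$ with $0<|d'|\le L$. Choose a smooth $\chi_d$ equal to 1 on that interval and to 0 on the others.

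Theorem 4.1(b) extends (17) to combinations with rapidly decreasing coefficients, applied separately to real and imaginary parts. If $\kappa\to\infty$, then

$$V_{\mathbf m}^{-1}\sum_h\hat\chi_d(-h)\,T_{\mathbf m,h}=\kappa\Big(\int\beta_{\mathbf m}\chi_d+o_P(1)\Big).$$

Put $x_j=\kappa^{1/3}c_j$. Take $\mathbf m=(1,j,-j-1)$ with $d=1$, and then $\mathbf m=(1,1,-2)$ with $d=2$. We obtain estimates, with relative error $o_P(1)$, of

$$y_j=x_1x_j\bar x_{j+1}\quad(1\le j<L),\qquad y_*=x_2^2\bar x_4.$$

These quantities are unchanged by shifting $s$, so we may assume $x_1>0$. Then

$$x_1=\Big|\frac{y_1^3y_3}{y_2y_*}\Big|^{1/6},\qquad\bar x_{j+1}=\frac{y_j}{x_1x_j}.$$

Insert the estimates, form the corresponding trigonometric polynomial, and normalize it in $L^2$. The unknown factor $\kappa^{1/3}$ cancels, and the result is consistent.

Conversely, suppose that $X$ is Gaussian and $\kappa$ is bounded along a subsequence. The shapes $s$ and $-s$ give the same $Q_N$. By (5) and Le Cam's first lemma, both laws of the record are mutually contiguous with $Q_N$, and hence with each other. The two shapes are not shifts of each other, because $c_1^2\bar c_2$ is shift invariant and changes sign. No estimator can therefore be consistent at both. □
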